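# Local bandwidths and minimax deconvolution of densities with narrow features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost by using a deconvolution kernel estimator with the optimal nonrandom local bandwidth, rather than the best of all estimators. The target density is a smooth background plus a fixed number of compactly supported features of width $\varepsilon$ and smoothness $s$, at given locations. Under regularity conditions that cover Laplace and normal errors, we find both maximal risks, up to constants, for every sample size $n$ and every $\varepsilon\le1$. The local bandwidth is minimax up to a constant, uniformly in $n$ and $\varepsilon$, if and only if the error characteristic function $\phi_U$ has $|\phi_U(t)/\phi_U(2t)|$ bounded. It never loses more than a factor of order $(\log n/\log\log n)^{2s}$. This loss is attained for normal errors and backgrounds with Gaussian Fourier decay. In that case the local bandwidth recovers the features if and only if $\varepsilon\sqrt{\log n}\to\infty$, whereas recovery is possible if and only if $\log(1/\varepsilon)=o(\log n)$.

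**Keywords:** errors-in-variables; extrapolation; local bandwidth; minimax lower bound; super-resolution.

## 1 Introduction

The standard estimator of a density from data with additive measurement errors is the deconvolution kernel estimator (Carroll and Hall, 1988; Stefanski and Carroll, 1990). Achilleos and Delaigle (2012) proposed letting its bandwidth vary with the point $x$. Their selectors aim at the bandwidth that minimises the mean squared error at $x$, or an approximation to that error. In simulations with Laplace and normal errors, they obtained clear gains for densities with narrow peaks. This raises the question of whether an ideal local bandwidth extracts all the available information about such peaks.

Existing theory suggests that it does. Without measurement errors, variable bandwidths attain minimax rates over spatially inhomogeneous classes (Lepski et al., 1997). In deconvolution, kernel estimators are optimal over standard smoothness classes (Fan, 1991; Butucea and Tsybakov, 2008), and pointwise selection rules are optimal or nearly so (Comte and Lacour, 2013; Lepski and Willer, 2019). However, these classes do not express that the rough part of the density occupies a few short intervals.

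Information about the support can be valuable. Meister (2007) obtained faster deconvolution rates when the whole density is compactly supported, and Wu and Yang (2020) exploited bounded support through moments. The related problem of extrapolating an analytic function from noisy values was studied by Demanet and Townsend (2019) and Batenkov et al. (2019). Gugushvili et al. (2011) treated an atom added to a smooth density. In our problem only part of the density is localised. That part has unknown shape and arbitrarily small width, and must be separated from an unknown background supported on the whole line.

For this problem we determine, up to constants, the maximal risk of the optimal nonrandom local bandwidth and the minimax risk. The formulae hold for all errors whose characteristic function has a monotone envelope in the sense of Condition A below. They give a necessary and sufficient condition for the local bandwidth to be minimax, and the order of its largest possible inefficiency. To our knowledge, the minimax formula and these two consequences are new.

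Section 2 introduces the model, and section 3 states the main results. Section 4 constructs estimators that improve on the local bandwidth. One of them, for supersmooth errors and features of nonnegligible mass, uses neither the locations nor the width. Section 5 concludes, and the appendix contains the proofs.

## 2 Model and estimators

We observe independent copies $W_1,\ldots,W_n$ of $W=X+U$. Here $X$ has unknown density $f$, and $U$ is independent of $X$ with known density $f_U$. Write $\phi_p(t)=\int e^{itx}p(x)\,dx$, $\phi_U=\phi_{f_U}$ and $f_W=f*f_U$, and let $\|\cdot\|$ be the $L^2$ norm. The deconvolution kernel estimator is

$$\hat f(x;h)=\frac1n\sum_{i=1}^nk_h(x-W_i),\qquad k_h(z)=\frac1{2\pi}\int e^{-itz}\frac{\phi_K(ht)}{\phi_U(t)}\,dt .$$

Its mean is $K_h*f(x)$, where $K_h=h^{-1}K(\cdot/h)$. Put $\mathrm{MSE}(x;h)=E\{\hat f(x;h)-f(x)\}^2$.

Fix integers $s,J\ge1$, a number $L>0$ and a function $\Psi$. For $0<\varepsilon\le1$ and $a\in\mathbb R^J$, let $\mathcal F(\varepsilon,a)$ be the class of probability densities

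$$f=b+g,\qquad g(x)=\frac1\varepsilon\sum_{j=1}^Jg_j\Big(\frac{x-a_j}\varepsilon\Big).$$

Each *feature* $g_j$ lies in the Sobolev space $H^s(\mathbb R)$, vanishes outside $[-1,1]$ and has $\|g_j^{(s)}\|\le L$. The *background* $b$ satisfies $|\phi_b(t)|\le\Psi(|t|)$. The features may overlap.

**Condition A:**

(A1) $\phi_U$ is continuously differentiable. There is a continuous, positive, nonincreasing function $\Phi$ on $[0,\infty)$ such that $|\phi_U(t)|\asymp\Phi(|t|)$, $|\phi_U'(t)|\le C\Phi(|t|/2)$, and $t^\beta\Phi(t)$ is nonincreasing on $[1,\infty)$ for some $\beta>1$.

(A2) $\Psi$ is continuous, positive and nonincreasing, equals 1 on $[0,1]$, and has $\int_0^\infty t^{2s}\Psi^2(t)\,dt<\infty$. For some $q\ge1$, $\Psi(2t)\ge e^{-q}\Psi(t)^q$ for all $t$.

(A3) $K$ is symmetric and $\phi_K$ vanishes outside $[-1,1]$. For some $k\ge s$, $1-\phi_K(t)\asymp\min(|t|^k,1)$ and $|K(u)|\le C(1+|u|)^{-k-1}$.

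Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $\varepsilon$, $a$ or $f$. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

Since $\Phi$ need only match $|\phi_U|$ up to constants, it can be adjusted on any bounded interval. Thus (A1) holds for normal and Laplace errors, and for the ordinary smooth errors of Achilleos and Delaigle (2012). Condition (A2) allows $\Psi$ to decay like $t^{-\alpha}$ with $\alpha>s+1/2$, or like $\exp(-ct^\alpha)$ with $\alpha>0$. The kernel used by those authors, $\phi_K(t)=(1-t^2)^3_+$, satisfies (A3) with $k=2$ when $s\le2$.

We compare the two risks

$$R_{\rm loc}=\sup_{f\in\mathcal F(\varepsilon,a)}\varepsilon\int\inf_{h>0}\mathrm{MSE}(x;h)\,dx,\qquad R=\inf_{\tilde f}\sup_{f\in\mathcal F(\varepsilon,a)}\varepsilon E\|\tilde f-f\|^2,$$

where $\tilde f$ ranges over all estimators. A feature of fixed mass has squared norm of order $1/\varepsilon$. The factor $\varepsilon$ therefore makes these relative errors, and the features are recovered when the risk tends to zero.

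**Remark 1.** *The bandwidth in $R_{\rm loc}$ may depend on $x$ and $f$ in any way. In particular it may annihilate the bias, as in Hazelton (1998). Thus $R_{\rm loc}$ is a lower bound for every nonrandom bandwidth function, and for every selector computed from an independent sample. Selectors computed from the same sample are subject to the lower bound for $R$; see also Remark 2.*

## 3 Efficiency of local bandwidths

### 3.1 The optimal local bandwidth

For $t\ge1$ define the signal to noise ratio $\rho(t)=nt\Phi^2(t)$, which decreases continuously to zero. Let

$$\omega=\min\{w\ge1:\ \rho(w/\varepsilon)\le w^{2s+2}\}.\tag{3.1}$$

**Theorem 1.** *Under Condition A, $R_{\rm loc}\asymp\omega^{-2s}$. The upper bound is attained by a bandwidth function that does not depend on $f\in\mathcal F(\varepsilon,a)$.*

For example, $\Phi(t)=\min(1,t^{-\beta})$ gives $R_{\rm loc}\asymp\min\{1,(n\varepsilon^{2\beta-1})^{-2s/(2s+2\beta+1)}\}$.

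### 3.2 The minimax risk

Near frequency $t$, the background and the noise limit the accuracy with which $\phi_g$ can be measured to about

$$\delta(t)=\Psi(t)+\rho(t)^{-1/2}.$$

The $m$th moment of a feature affects $\phi_g(t)$ by roughly $(\varepsilon t/m)^m$. Accordingly, call an integer $m\ge1$ *admissible* if

$$\delta(t)\le(\varepsilon t/m)^m\quad\text{for some }t\in[1,m/(e\varepsilon)].\tag{3.2}$$

Let $N$ be the largest admissible integer, with $N=0$ if there is none. It is finite because $\delta(t)\ge\rho(1)^{-1/2}$, while the right side of (3.2) is at most $e^{-m}$.

**Theorem 2.** *Under Condition A, $R\asymp(\omega+N)^{-2s}$.*

A feature can therefore be learned in two ways. Local smoothing resolves $\omega$ details within it, and measuring its moments at lower frequencies resolves $N$. No estimator improves in order on the better of the two.

### 3.3 Comparison

**Theorem 3.** *Assume Condition A.*

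*(i) If $\sup_t|\phi_U(t)/\phi_U(2t)|<\infty$, then $R_{\rm loc}\asymp R$, uniformly in $n$, $\varepsilon$ and $a$.*

*(ii) Otherwise there are sequences $n_i\to\infty$ and $\varepsilon_i\to0$ along which $R\to0$ but $R_{\rm loc}\ge c$.*

*(iii) In either case, $R_{\rm loc}/R\le C(\log n/\log\log n)^{2s}$ for all $n\ge3$.*

The criterion does not involve the background, the kernel or $s$. Laplace errors satisfy it, so for them no selector, and no other estimator, improves on the order of $R_{\rm loc}$. It fails whenever $\Phi$ decays faster than every power, however slightly.

### 3.4 Supersmooth errors

Suppose that, for some $\lambda>0$,

$$-\log\Phi(t)\asymp t^\lambda\quad\text{for large }t.\tag{3.3}$$

Put $T=(\log n)^{1/\lambda}$ and $A_n=\min\{-\log\Psi(T),\log n\}$.

**Corollary 1.** *Under Condition A and (3.3), for all large $n$ and all $\varepsilon\le1$,*

$$\omega\asymp1+\varepsilon T,\qquad\omega+N\asymp1+\varepsilon T+\frac{A_n}{\log\{e+A_n/(\varepsilon T)\}}.\tag{3.4}$$

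*Consequently $\sup_\varepsilon R_{\rm loc}/R\asymp(A_n/\log A_n)^{2s}$. For a sequence $\varepsilon=\varepsilon_n$, we have $R_{\rm loc}\to0$ if and only if $\varepsilon T\to\infty$, and $R\to0$ if and only if $\log_+\{1/(\varepsilon T)\}=o(A_n)$.*

For normal errors, the local bandwidth needs $\varepsilon\sqrt{\log n}\to\infty$, whatever the background. The true limit depends strongly on the background:

| Decay of $\Psi(t)$ | $R\to0$ if and only if | Order of $\sup_\varepsilon R_{\rm loc}/R$ |
|---|---|---|
| $t^{-\alpha}$ | $\varepsilon\ge(\log n)^{-1/2-o(1)}$ | $(\log\log n/\log\log\log n)^{2s}$ |
| $\exp(-ct^\alpha)$, $\alpha<2$ | $\log(1/\varepsilon)=o\{(\log n)^{\alpha/2}\}$ | $\{(\log n)^{\alpha/2}/\log\log n\}^{2s}$ |
| $\exp(-ct^2)$ | $\log(1/\varepsilon)=o(\log n)$ | $(\log n/\log\log n)^{2s}$ |

The last row shows that Theorem 3(iii) is sharp.

**Remark 2.** *Under Condition A and (3.3), fix $c_*>0$ so that $t_*=c_*T$ satisfies $\Phi(t_*)\ge n^{-1/4}$ for large $n$. For large $n$, the lower bound $c\,\omega^{-2s}$ then also holds for every selector with $\hat h(x)\ge1/t_*$, even if it uses the same sample and knows $f$.*

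## 4 Estimators that improve on the local bandwidth

### 4.1 Extrapolation

The next lemma represents a high frequency, on a few short intervals, as a combination of much lower frequencies. It rests on polynomial extrapolation, as in the work cited in section 1. Its proof also uses the device of merging nearby intervals from Kovrijkine (2001).

**Lemma 1.** *For each integer $M\ge1$ there is $c_0>0$ with the following property. Let $\Omega$ be a union of $M$ intervals of length $2\varepsilon$, let $m\ge1$ be an integer, and suppose that $0<\varepsilon t\le c_0m$ and $\varepsilon|\tau|\le c_0m$. Then there is a function $w_\tau$, vanishing outside $[t/2,t]$ and depending measurably on $\tau$, such that*

$$\sup_{x\in\Omega}\Big|e^{i\tau x}-\int w_\tau(v)e^{ivx}dv\Big|\le Me^{-m/2},\qquad t\|w_\tau\|_\infty\le B:=\Big(\frac m{c_0\varepsilon t}\Big)^{2^Mm}.$$

Suppose that $N/\omega$ is large. Take $t$ satisfying (3.2) for the integer $N$. Apply the lemma with $\Omega=\bigcup_j[a_j-\varepsilon,a_j+\varepsilon]$ and $m=\lfloor\theta N\rfloor$, where $\theta=\min\{c_0,2^{-J-1}/q\}$. Put $S=c_0m/\varepsilon$ and $t_0=\min(t,N)$, and let $\hat\phi_W$ be the empirical characteristic function of the data. Our estimator is the real part of the inverse Fourier transform of

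$$\tilde\phi(\tau)=\begin{cases}\hat\phi_W(\tau)/\phi_U(\tau),&|\tau|\le t_0,\\ \int w_\tau(v)\hat\phi_W(v)/\phi_U(v)\,dv,&t_0<|\tau|\le S,\\ 0,&\text{otherwise.}\end{cases}\tag{4.1}$$

The proof of Theorem 2 shows that its risk is $O(N^{-2s})$.

### 4.2 Unknown locations and width

For supersmooth errors, the improvement does not depend on knowing $a$ and $\varepsilon$. Fix $p_0>0$. Let $\mathcal G(\varepsilon)$ consist of the densities in $\bigcup_a\mathcal F(\varepsilon,a)$ that give mass at least $p_0$ to some interval of length $2\varepsilon$.

Consider pairs $(\varepsilon',p)$ with $1/n\le\varepsilon'\le1$ and $p\in\mathcal G(\varepsilon')$. With $t_*$ as in Remark 2, say that a pair *fits* if

$$\frac n{2t_*}\int_{-t_*}^{t_*}|\hat\phi_W-\phi_p\phi_U|^2<(\log n)^2.$$

Fix a sequence that is dense in the set of pairs, for the topology of $\mathbb R\times L^1$. Let $(\tilde\varepsilon,\tilde f)$ be its first fitting member whose width is less than twice the infimum of the fitting widths. If nothing fits, take $\tilde f=0$.

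**Theorem 4.** *Assume Condition A and (3.3). There is a constant $C$, which may depend on $p_0$, such that for all large $n$ and every $\varepsilon\le1$ with $\omega+N\ge C$,*

$$\sup_{f\in\mathcal G(\varepsilon)}\varepsilon E\|\tilde f-f\|^2\le C(\omega+N)^{-2s}.$$

For small $p_0$, the densities used in the lower bound of Theorem 2 belong to $\mathcal G(\varepsilon)$, so this rate is optimal.

## 5 Conclusions

For densities with narrow features, and under Condition A, the local bandwidth targeted by Achilleos and Delaigle (2012) is uniformly minimax exactly when $|\phi_U(t)/\phi_U(2t)|$ is bounded. For the remaining errors it misses features that can be recovered. Normal errors, with a sufficiently smooth background, give the largest possible order of loss.

These results concern orders of maximal risks, and do not conflict with the gains over a global bandwidth seen in their simulations. The upper bounds use the compact support of the features. Outside the supersmooth case, they also use the locations and the width.

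## A Proofs

Condition A gives $\int_0^\infty\Psi<\infty$ and $\|f_W\|_\infty\le\|f_U\|_\infty<\infty$. By the Poincaré inequality and (A2), every $f=b+g\in\mathcal F(\varepsilon,a)$ satisfies

$$\|g\|_1\le C,\qquad\|b^{(s)}\|\le C,\qquad\varepsilon\|f\|^2\le C,\qquad\varepsilon^{2s+1}\|f^{(s)}\|^2\le C.\tag{A.1}$$

By (3.1), $\rho(\omega/\varepsilon)\le\omega^{2s+2}$, with equality if $\omega>1$. Since $\rho$ decreases, for $t\ge1$,

$$\rho(t)>(\varepsilon t)^{2s+2}\quad\text{implies}\quad\varepsilon t\le\omega.\tag{A.2}$$

In the lower bounds we translate so that $a_1=0$ and use only one feature. We let $b_0$ be the density with Fourier transform $(1-|t|)_+e^{-|t|}$. It is the convolution of the Fejér and Cauchy densities, so both $b_0$ and $b_0*f_U$ are at least $c/(1+x^2)$. The use of a heavy-tailed baseline follows Fan (1991).

### Proof of Theorem 1

*Upper bound.* By Plancherel's identity, for $h\le1$ both $\sup_x\operatorname{var}\hat f(x;h)$ and $\int\operatorname{var}\hat f(x;h)\,dx$ are at most

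$$Cn^{-1}\|k_h\|^2\le C/\{h^2\rho(1/h)\}.$$

By (A3), $\|K_h*p-p\|\le Ch^s\|p^{(s)}\|$ for $p\in H^s(\mathbb R)$. If $\omega=1$, the choice $h=1$ has bounded risk. Suppose therefore that $\omega>1$.

Let $y(x)=\min_j|x-a_j|$, and choose $j_0\ge0$ with $1/2<2^{j_0}\varepsilon\le1$. Put $E_0=\{y\le2\varepsilon\}$ and $E_j=\{2^j\varepsilon<y\le2^{j+1}\varepsilon\}$ for $1\le j\le j_0$, and add all remaining points to $E_{j_0}$. Use the bandwidth $h_j=2^j\varepsilon/\omega$ on $E_j$.

Apply the pointwise variance bound for $j<j_0$ and the integrated bound for $j=j_0$. In both cases,

$$\int_{E_j}\operatorname{var}\hat f(x;h_j)\,dx\le\frac{C2^j\varepsilon}{h_j^2\,\rho(\omega/\varepsilon)}=C2^{-j}\varepsilon^{-1}\omega^{-2s}.$$

The integrated squared bias on $E_0$ is at most $Ch_0^{2s}\|f^{(s)}\|^2\le C\varepsilon^{-1}\omega^{-2s}$. On the other sets, the background contributes at most $C\sum_jh_j^{2s}\le C\omega^{-2s}$.

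If $x\in E_j$ with $j\ge1$, then $x$ is at distance at least $y/2$ from the support of $g$, and $h_j\le y/\omega$. Hence $g(x)=0$ and $|K_{h_j}*g(x)|\le Ch_j^k/y^{k+1}\le C\omega^{-s}/y$. Since $\int_{y>2\varepsilon}y^{-2}dx\le C/\varepsilon$, adding the contributions proves the upper bound.

*Lower bound.* Fix a nonzero, smooth, even function $\gamma\ge0$, supported in $[-1,1]$, with $\phi_\gamma\ge0$. The convolution of an even bump function with itself will do. Let $w=w_0\omega$, where $w_0$ is a large constant, and put

$$g_1(u)=\kappa\gamma(u)\{1+w^{-s}\cos(2wu)\},\qquad f=(1-p)b_0+\varepsilon^{-1}g_1(\cdot/\varepsilon),$$

where $p=\int g_1$. For a small constant $\kappa$, we have $p\le1/2$ and $f\in\mathcal F(\varepsilon,a)$.

Suppose first that $h\ge\varepsilon/w$, and write $\eta=h/\varepsilon$. By (A3),

$$(\gamma-K_\eta*\gamma)(u)\ge\frac1{2\pi}\int\{1-\phi_K(\eta v)\}\phi_\gamma(v)\Big(1-\frac{u^2v^2}2\Big)dv\ge(c-Cu^2)\min(\eta^k,1).$$

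Choose $u_0\le1$, independent of $\eta$, so that this is nonnegative and $\gamma(u)\ge\gamma(0)/2$ for $|u|\le u_0$. Fourier inversion also gives $(b_0-K_h*b_0)(x)\ge0$ for $|x|\le1$, because $\cos(tx)\ge0$ on the support of $\phi_{b_0}$.

Since $\phi_K(\eta v)=0$ for $|v|>w$, for large $w_0$ we have

$$\|K_\eta*\{\gamma\cos(2w\,\cdot)\}\|_\infty\le C\int_{|v|\ge w}\phi_\gamma(v)\,dv\le\gamma(0)/8.$$

The set $E=\{\varepsilon u:|u|\le u_0,\ \cos(2wu)\ge1/2\}$ has measure at least $c\varepsilon$, and the preceding bounds give

$$f(x)-K_h*f(x)\ge c\,\varepsilon^{-1}\omega^{-s}\qquad(x\in E,\ h\ge\varepsilon/w).\tag{A.3}$$

Now suppose that $h<\varepsilon/w$. Choose $\tau_0>0$ with $\phi_K\ge1/2$ on $[\tau_0,2\tau_0]$, and a nonzero smooth $\chi\ge0$ supported there. For $\psi(z)=\int e^{itz}\chi(ht)\phi_U(t)\,dt$, Plancherel's identity and (A1) give

$$\int k_h\psi=\int\phi_K(ht)\chi(ht)\,dt\ge\frac ch,\qquad\int(1+z^2)|\psi(z)|^2dz\le\frac Ch\Phi^2\Big(\frac{\tau_0}{2h}\Big).$$

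By the Cauchy–Schwarz inequality, for $|x|\le1$,

$$Ek_h^2(x-W)\ge c\int\frac{k_h^2(z)}{1+z^2}\,dz\ge\frac c{h\,\Phi^2\{\tau_0/(2h)\}}.$$

The squared mean is at most $\|K\|_\infty^2/h^2$. Since $t\Phi^2(t)\to0$ and $h<1/w_0$, it is less than half of the last bound when $w_0$ is large. Taking also $w_0\ge2/\tau_0$, we obtain

$$\operatorname{var}\hat f(x;h)\ge\frac c{h^2\rho\{\tau_0/(2h)\}}\ge\frac{c\,\omega^2}{\varepsilon^2\rho(\omega/\varepsilon)}\ge c\,\varepsilon^{-2}\omega^{-2s}.$$

With (A.3), this shows that $\inf_h\mathrm{MSE}(x;h)\ge c\,\varepsilon^{-2}\omega^{-2s}$ on $E$. Integrating over $E$ completes the proof. □

### Proof of Lemma 1

Let $D\ge4$ be a large constant depending only on $M$. Start with the centres of the intervals and $\ell=\varepsilon$. Whenever two centres are less than $D\ell$ apart, delete one and replace $\ell$ by $(D+1)\ell$. At the end, $\varepsilon\le\ell\le(D+1)^M\varepsilon$, and $\Omega$ is covered by at most $M$ intervals $[z-\ell,z+\ell]$ whose centres are at least $D\ell$ apart. For each centre we construct a function that approximates $e^{i\tau x}$ on its own interval and zero on the others, and then we add these functions.

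Fix a centre $z$, and put $y=(x-z)/\ell$ and $u=\ell(\tau-3t/4)$. In this coordinate, label the other centres so that $D\le|y_1|\le|y_2|\le\cdots$. Let

$$\mu=(2^M-1)m,\qquad\eta=\frac{\ell t}{4(\mu+1)},\qquad V(y)=\Big(\frac{\sin\eta y}{\eta y}\Big)^{\mu+1}\prod_j\Big(1-\frac y{y_j}\Big)^{2^jm}.$$

For small $\eta$, the function $V$ has no zero in the complex disc $|y|\le e$. There $|\log V|\le C(\mu+1)(\eta^2+1/D)$, with an absolute constant $C$. Choose $D$ large and then $c_0$ small, so that $\eta\le1$, $|u|\le m/10$, and $|\log V|\le m/10$ in the disc. Then $|e^{iuy}/V(y)|\le e^{2m/5}$ in the disc.

Let $P$ be the Taylor polynomial of degree $m$ of $e^{iuy}/V(y)$. By Cauchy's estimates, the absolute values of its coefficients sum to at most $3^m$, and

$$|P(y)V(y)-e^{iuy}|\le e^{m/10}e^{2m/5}e^{-m}=e^{-m/2}\qquad(|y|\le1).$$

Now let $y$ be real with $|y-y_j|\le1$. Then $|P(y)|\le(6|y_j|)^m$. The factor $|1-y/y_l|$ is at most $|y_j|$ for $l<j$, at most $1/|y_j|$ for $l=j$, and at most 3 for $l>j$. Since $\sum_{1\le l<j}2^l=2^j-2$, for large $D$,

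$$|P(y)V(y)|\le6^m3^\mu|y_j|^{m+(2^j-2)m-2^jm}\le6^m3^\mu D^{-m}\le e^{-m}.$$

Thus $e^{i\tau z}e^{3it(x-z)/4}P(y)V(y)$ has the required approximation properties.

It remains to identify its spectrum. We can write

$$P(y)V(y)=\sum_{j=0}^\mu p_j\eta^{-j}(\sin\eta y)^j\Big(\frac{\sin\eta y}{\eta y}\Big)^{\mu+1-j},\qquad\sum_j|p_j|\le6^\mu.$$

The function $\sin\eta y$ is the Fourier transform of a measure on $\{-\eta,\eta\}$ of total variation 1. The function $\sin(\eta y)/(\eta y)$ is that of the uniform density on $[-\eta,\eta]$, and it occurs in every term. Hence $PV$ is the transform of a function supported in $[-\ell t/4,\ell t/4]$ and bounded by $6^\mu\eta^{-\mu}/(2\eta)$.

Returning to $x$ and adding over the centres gives $w_\tau$, supported in $[t/2,t]$, with

$$t\|w_\tau\|_\infty\le2M(\mu+1)(6/\eta)^\mu\le\{Cm/(\varepsilon t)\}^\mu.$$

This is at most $B$ for small $c_0$. The construction is continuous in $\tau$. □

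### Proof of Theorem 2

*Upper bound.* Theorem 1 gives $R\le C\omega^{-2s}$. We may therefore assume that $N\ge C_*\omega$ for a large constant $C_*$.

Take $t$ as in section 4.1 and put $r=N/(\varepsilon t)\ge e$, so that $\delta(t)\le r^{-N}$. For large $N$ we have $\rho(t)\ge e^{2N}>N^{2s+2}$, and (A.2) gives

$$\varepsilon t\le\omega,\qquad r\ge N/\omega.\tag{A.4}$$

For large $C_*$ it follows that $m\ge\theta N/2$ and $\varepsilon t\le c_0m$, so Lemma 1 applies. The choice of $\theta$ gives $B\le r^{N/(2q)}$. By (A2), $\Psi(t/2)\le e\Psi(t)^{1/q}\le er^{-N/q}$.

For $t_0<|\tau|\le S$, the estimator (4.1) has mean $\int w_\tau(\phi_g+\phi_b)$. Lemma 1 and Plancherel's identity yield

$$|E\tilde\phi(\tau)-\phi_g(\tau)|\le Je^{-m/2}\|g\|_1+B\Psi(t/2)\le Ce^{-cN},$$

$$\operatorname{var}\tilde\phi(\tau)\le\frac{2\pi\|f_W\|_\infty}n\int\Big|\frac{w_\tau}{\phi_U}\Big|^2\le\frac{CB^2}{\rho(t)}\le Ce^{-N}.$$

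On $|\tau|\le t_0$ the estimator is unbiased for $\phi_f$, with integrated variance at most $Ct_0^2/\rho(t_0)\le CN^2e^{-2N}$.

Next, $\int_{t_0}^\infty\Psi^2\le CN^{-2s}$. If $t_0=N$, this follows from (A2). If $t_0=t$, the integral is at most $\Psi(t)\int\Psi\le Ce^{-N}$. Finally, (A.1) gives $\varepsilon\int_{|\tau|>S}|\phi_f|^2\le C(\varepsilon S)^{-2s}$. Since $\varepsilon S\asymp N$, these bounds add up to $R\le CN^{-2s}$.

*Lower bound.* We use perturbations with many vanishing moments. Their low frequencies are cancelled by the background, and their high frequencies are hidden by the noise.

*Step 1: splitting the frequencies.* Let

$$m=N+\lceil3\omega\rceil,\qquad t_2=m/(e\varepsilon)\ge\omega/\varepsilon,\qquad z(t)=(\varepsilon t/m)^m.$$

Then $z\le e^{-m}$ on $[0,t_2]$. Since $m$ is not admissible, $z<\delta$ on $[1,t_2]$. Let $t_1$ be the first point of $[1,t_2]$ at which $\Psi\le\rho^{-1/2}$, or $t_2$ if there is none. By monotonicity and continuity, and because $\Psi=1$ on $[0,1]$,

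$$z\le2\Psi\ \text{ on }[0,t_1],\qquad z\le2\rho^{-1/2}\ \text{ on }(t_1,t_2].\tag{A.5}$$

*Step 2: the perturbations.* Let $D\ge\max(11,q^2)$ be a fixed integer, to be chosen below. For $j=1,\ldots,m$ put $\nu_j=Dm+(4s+3)j$ and

$$d_j(u)=(1-u^2)^s\sin(\nu_j\arccos u)\,1\{|u|\le1\}.$$

This is $(1-u^2)^{s+1/2}$ times the Chebyshev polynomial of the second kind of degree $\nu_j-1$. It is therefore orthogonal to all polynomials of degree at most $Dm+1$. Taylor's formula for $e^{i\varepsilon tu}$ gives, for $l=0,1,2$,

$$|\phi_{d_j}^{(l)}(\varepsilon t)|\le\frac{2|\varepsilon t|^{Dm}}{(Dm)!}\le2z(|t|/4)^D.\tag{A.6}$$

Two applications of (A2) give $\Psi(t/4)^{q^2}\le C\Psi(t)$. Hence, by (A.5), the bound (A.6) is at most $\min\{2e^{-Dm},C\Psi(|t|)\}$ for $|t|\le4t_1$.

Let $\chi$ be smooth and even, with values in $[0,1]$, equal to 1 on $[-2,2]$ and to 0 outside $[-4,4]$. Define the real function $b_j$ by $\phi_{b_j}(t)=\chi(t/t_1)\phi_{d_j}(\varepsilon t)$. This transform and its first two derivatives are bounded by $C\Psi(|t|)$. Using also $\varepsilon t_1\le m/e$, we get

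$$|b_j(x)|\le\frac C{1+x^2},\qquad\int b_j=0,\qquad\varepsilon\|b_j\|^2\le2me^{-2Dm}.\tag{A.7}$$

For $\alpha\in\mathbb R^m$, write $Q(\vartheta)=\sum_j\alpha_j\sin\nu_j\vartheta$. The substitution $u=\cos\vartheta$ gives

$$\Big\|\sum_j\alpha_jd_j\Big\|^2\ge\int_0^\pi\sin^{4s+2}\vartheta\;Q^2(\vartheta)\,d\vartheta=c_s|\alpha|^2,$$

where $c_s>0$ depends only on $s$. The equality holds because $\sin^{4s+2}\vartheta$ is a cosine polynomial of degree $4s+2$, while all sums and nonzero differences of the $\nu_j$ exceed $4s+2$ in absolute value.

Fix $D$ so that $2m^2e^{-2Dm}\le c_s/4$ for all $m\ge1$. By (A.7), the functions $e_j=\varepsilon^{-1}d_j(\cdot/\varepsilon)-b_j$ satisfy

$$\varepsilon\Big\|\sum_j\alpha_je_j\Big\|^2\ge c_s|\alpha|^2/4.\tag{A.8}$$

Each application of $d/du=-(\sin\vartheta)^{-1}d/d\vartheta$ to $\sin^{2s}\vartheta\,Q(\vartheta)$ lowers the power of $\sin\vartheta$ by at most two. So the derivatives of order less than $s$ vanish at $u=\pm1$. The $s$th derivative is a combination of $Q,\ldots,Q^{(s)}$ with bounded coefficients. As $\nu_j\le Cm$,

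$$\Big\|\sum_j\alpha_jd_j^{(s)}\Big\|\le Cm^s|\alpha|.\tag{A.9}$$

*Step 3: the densities.* Fix $g_0(u)=\kappa_0(1-u^2)^s_+$, with $\kappa_0>0$ so small that $\|g_0^{(s)}\|\le L/2$ and $p=\int g_0\le1/2$. Put $\zeta=\kappa m^{-s-1/2}$, where $\kappa$ is a small constant, and note that $\zeta m\le\kappa$. For $\sigma\in\{0,1\}^m$ let

$$f_\sigma=\Big\{(1-p)b_0-\zeta\sum_j\sigma_jb_j\Big\}+\frac1\varepsilon\Big(g_0+\zeta\sum_j\sigma_jd_j\Big)(\cdot/\varepsilon).$$

For small $\kappa$ the feature is nonnegative and has mass $p$. By (A.9) it satisfies the bound $L$. By (A.7) the background has mass $1-p$ and is at least $b_0/4$. Its transform is bounded by $1-p+C\kappa\le1$ on $[-1,1]$, and by $C\kappa\Psi\le\Psi$ elsewhere. Thus $f_\sigma\in\mathcal F(\varepsilon,a)$ and $f_\sigma*f_U(x)\ge c/(1+x^2)$.

*Step 4: the divergence.* Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $j$. The Kullback–Leibler divergence $\mathcal K$ between the two laws of the sample is at most $n$ times the $\chi^2$ divergence for one observation. The transform of $e_j$ is $\{1-\chi(t/t_1)\}\phi_{d_j}(\varepsilon t)$. With $G=|\phi_{d_j}|^2+|\phi_{d_j}'|^2$, Plancherel's identity and (A1) give

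$$\begin{aligned}\mathcal K&\le Cn\zeta^2\int(1+x^2)(e_j*f_U)^2(x)\,dx\\&\le Cn\zeta^2\int_{2t_1}^\infty\Phi^2(t/2)G(\varepsilon t)\,dt\le C\zeta^2\int_{t_1}^\infty\rho(t)G(2\varepsilon t)\frac{dt}t.\end{aligned}$$

On $(t_1,t_2]$, (A.5) and (A.6) give $G(2\varepsilon t)\le8z(t)^3\le32\varepsilon t/\{m\rho(t)\}$. This part of the last integral is therefore bounded.

On $(t_2,\infty)$ we have $\rho(t)/t\le\omega^{2s+2}/t_2$, and $\int G(2\varepsilon t)\,dt\le C/\varepsilon$. This part is at most $Cm^{2s+1}$. Hence $\mathcal K\le C\kappa^2\le1$ for small $\kappa$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if $\mathcal K\le1$ for all neighbouring pairs, then every estimator of $\sigma$ has maximal expected Hamming error at least $m/(4e)$. Given any $\tilde f$, let $f_{\hat\sigma}$ be the member of the family closest to it. Then $\|f_{\hat\sigma}-f_\sigma\|\le2\|\tilde f-f_\sigma\|$, and (A.8) gives

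$$R\ge c\zeta^2m\ge c(\omega+N)^{-2s}.\qquad\square$$

### Proof of Theorem 3

By Theorems 1 and 2, $R_{\rm loc}/R\asymp(1+N/\omega)^{2s}$. When $N\ge1$, take $t$ satisfying (3.2) for $N$, and put $r=N/(\varepsilon t)\ge e$.

(i) Iterating $\Phi(2t)\ge c\Phi(t)$ gives $\rho(rt)\ge cr^{-C}\rho(t)$. Thus, when $N$ exceeds a fixed constant,

$$\rho(N/\varepsilon)\ge cr^{2N-C}\ge ce^{2N-C}>N^{2s+2}.$$

Then $N\le\omega$ by (A.2). Since $\omega\ge1$, the ratio $N/\omega$ is always bounded.

(ii) Choose $t_i\to\infty$ with $\Phi(t_i)/\Phi(2t_i)\to\infty$. Put $\varepsilon_i=1/(2t_i)$ and $n_i=\lfloor1/\{2t_i\Phi^2(2t_i)\}\rfloor$, which tends to infinity. For large $i$ we have $1/2\le\rho(1/\varepsilon_i)\le1$, so $\omega=1$ and $R_{\rm loc}\ge c$.

On the other hand, $\rho(t_i)\to\infty$ and $\Psi(t_i)\to0$, so $\delta(t_i)\to0$. Since $\varepsilon_it_i=1/2$, every fixed $m\ge2$ is eventually admissible. Hence $N\to\infty$ and $R\to0$.

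(iii) We have $r^{-N}\ge\delta(t)\ge cn^{-1/2}$. If $N/\omega$ exceeds a fixed constant, then (A.4) gives

$$(N/\omega)\log(N/\omega)\le N\log r\le\tfrac12\log n+C.$$

Therefore $N/\omega\le C\log n/\log\log n$. □

### Proof of Corollary 1

Write $A=A_n$ and $y=A/(\varepsilon T)$, and take $t_*=c_*T$ as in Remark 2. By (3.3), $\rho(t^*)\le1$ for a suitable $t^*=CT$, so $\omega\le\max(1,\varepsilon t^*)$. Also $\rho(t_*)\ge\sqrt n$, so (A.2) gives $\omega\ge\varepsilon t_*$ for large $n$. This proves the first part of (3.4).

By (A2), multiplying $T$ by a constant changes $-\log\Psi(T)$ by at most a constant factor for large $n$. Hence

$$\Psi(t_*/2)+\delta(t_*)\le e^{-cA},\qquad\delta(t)\ge e^{-CA}\quad(1\le t\le t^*).\tag{A.10}$$

If $m$ and $t$ satisfy (3.2), then $\delta(t)<1$. So $t\le t^*$ and $m\log\{m/(\varepsilon t)\}\le CA$. If moreover $m\ge C'\{\varepsilon T+A/\log(e+y)\}$ with $C'$ large, then $m/(\varepsilon t)\ge(e+y)^{1/2}$. This gives $m\log\{m/(\varepsilon t)\}\ge C'A/2$, a contradiction. The upper bound on $\omega+N$ follows.

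For the lower bound we may assume that $y\ge y_0$ for a large constant $y_0$, since otherwise $A\le y_0\varepsilon T$. Let $m=\lfloor c'A/\log(e+y)\rfloor$, choosing first $c'$ small and then $y_0$ large. If $m\ge1$, then $e\le m/(\varepsilon t_*)\le y$, and

$$(\varepsilon t_*/m)^m\ge e^{-c'A}\ge\delta(t_*).$$

Thus $N\ge m$, which is also true when $m=0$. This completes (3.4).

The ratio of the two expressions in (3.4) is $O(A/\log A)$, because $y/\log(e+y)$ increases. It has this order at $\varepsilon=1/T$.

The criterion for $R_{\rm loc}\to0$ is immediate. If $\log_+\{1/(\varepsilon T)\}=o(A)$, then $\log(e+y)=o(A)$ and $\omega+N\to\infty$. Otherwise $\varepsilon T\le e^{-cA}$ along a subsequence, and there $\omega+N$ is bounded. □

### Proof of Remark 2

Use the density from the lower bound of Theorem 1. Since $w\ge\omega\ge\varepsilon t_*$, inequality (A.3) holds for all $h\ge1/t_*$, and its right side is at least $cT^{-s}$. Moreover,

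$$E\sup_{x,\ h\ge1/t_*}|\hat f(x;h)-K_h*f(x)|\le\frac{Ct_*}{\sqrt n\,\Phi(t_*)}\le CTn^{-1/4}.$$

With probability tending to one, the error on the set $E$ is therefore at least half the bound in (A.3), simultaneously for all these $h$. □

### Proof of Theorem 4

Write $\nu=\omega+N$, and keep the notation $A$ and $y$. By (3.4), $\nu$ is at most a power of $\log n$. It is bounded when $\varepsilon<1/n$, so we may assume that $\varepsilon\ge1/n$.

Hoeffding's inequality gives $E\exp\{n|\hat\phi_W(t)-\phi_f(t)\phi_U(t)|^2/8\}\le5$ for every $t$. By Jensen's and Markov's inequalities, the true pair $(\varepsilon,f)$ fails to fit with probability at most $5\exp\{-(\log n)^2/8\}$. The loss is always at most $Cn$ by (A.1), so this event is negligible.

Suppose then that the true pair fits. It follows that $\tilde\varepsilon\le2\varepsilon$ and, since $\Phi(t_*)\ge n^{-1/4}$, that for large $n$,

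$$\int_{-t_*}^{t_*}|\phi_{\tilde f}-\phi_f|^2\le n^{-1/3}.\tag{A.11}$$

We claim that there is $S\ge c\nu/\varepsilon$ with

$$\varepsilon\int_{-S}^S|\phi_{\tilde f}-\phi_f|^2\le C\nu^{-2s}.\tag{A.12}$$

If $y\le y_0$, where $y_0$ is a constant fixed below, then $\nu\asymp\varepsilon T$ for large $\nu$, and we can take $S=t_*$.

If $y>y_0$, write $\tilde f=\tilde b+\tilde g$. Apply Lemma 1 to the support of $\tilde g-g$, with $M=2J$, with $2\varepsilon$ in place of $\varepsilon$, and with $t=t_*$ and $m=\lfloor\theta'A/\log(e+y)\rfloor$. Choose first $\theta'$ small and then $y_0$ large. For large $\nu$ we have $m\asymp\nu$, the lemma applies, and $B\le\exp(4^J\theta'A)$.

By (A.10) and (A.11), the average of $|\phi_{\tilde g}-\phi_g|$ over $[t_*/2,t_*]$ is at most $Ce^{-cA}$, with $c$ independent of $\theta'$. Hence, for $|\tau|\le S=c_0m/(2\varepsilon)$,

$$|\phi_{\tilde g}(\tau)-\phi_g(\tau)|\le Ce^{-m/2}+CBe^{-cA}\le Ce^{-c\nu}.$$

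Also $\int_{t_*}^\infty\Psi^2\le C\Psi(t_*)\le Ce^{-c\nu}$. Together with (A.11), this proves (A.12).

It remains to show that $\tilde\varepsilon\ge c\varepsilon$. Let $S_1=C_1/\varepsilon$, where $C_1$ is a constant. For large $\nu$ we have $S_1\le S$. Let $F\ge0$ be the Fejér density with transform $(1-|t|/S_1)_+$. Let $x_0$ be the centre of an interval of length $2\tilde\varepsilon$ to which $\tilde f$ gives mass at least $p_0$. If $S_1\tilde\varepsilon\le1$, then (A.1) and (A.12) give

$$cp_0S_1\le F*\tilde f(x_0)\le\int_{-S_1}^{S_1}|\phi_{\tilde f}|\le C(S_1/\varepsilon)^{1/2}.$$

This is impossible for large $C_1$. Therefore $\tilde\varepsilon>\varepsilon/C_1$, and (A.1) yields

$$\varepsilon\int_{|t|>S}\big(|\phi_{\tilde f}|^2+|\phi_f|^2\big)\le C(\varepsilon S)^{-2s}\le C\nu^{-2s}.$$

Combining this with (A.12) proves the theorem. □
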